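# The exact order of convergence of the revised Broyden algorithms on quadratic functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The revised Broyden algorithms of Pu and Tian, which include the revised DFP algorithm, add a term of order $\|g_k\|^2$ to the quasi-Newton direction. We determine their worst-case order of convergence on strictly convex quadratic functions of $n\ge2$ variables. Let $\tau_N$ be the positive root of $t^N=t^{N-1}+2$. With exact line search, every run is $n$-step fourth-order convergent and has R-order at least $\tau_n$. The known $n$-step second-order estimate gives only $2^{1/n}$.

The order $\tau_n$ cannot be improved. If the revision matrices $Q,R$ are constant and positive definite, and $R$ is not a multiple of the inverse Hessian, then the order is exactly $\tau_n$ for a nonempty open set of starting points and matrices. If the line search may make a relative error $O(\|g_k\|)$, the worst-case R-order on quadratic functions is exactly $\tau_{n+1}$.

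*MSC:* 90C53; 90C30

*Keywords:* DFP algorithm; Revised search direction; Quadratic termination; Convergence rate

## 1. Introduction

The DFP algorithm of Davidon [2] and Fletcher and Powell [4], with exact line search, minimizes a strictly convex quadratic function of $n$ variables in at most $n$ steps. The other Broyden algorithms do the same. This property underlies the classical estimates for smooth uniformly convex functions. Burmeister [1] proved $n$-step second-order convergence of the DFP algorithm, and Stoer [15] obtained the R-order $2^{1/n}$ for Broyden algorithms with sufficiently accurate inexact searches.

Sharper estimates under additional assumptions were given by Schuller [14] and Ritter [13]; see Powell [9] for a discussion. There are also negative results. Yuan [17] and Liu, Li and Wen [6] showed that no Q-order above one is guaranteed. Xu and Hu [16] disproved a three-step product estimate for the BFGS algorithm. These examples use exact line search, so their objective functions are necessarily nonquadratic.

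The Broyden algorithms can fail to converge [7,8]. Pu and Tian [11,12] secured global convergence by adding a gradient term to the search direction. For uniformly convex functions they obtained $n$-step second-order convergence under exact line search [11]. The same rate is stated for inexact searches in [12, Theorem 5.3] and in [10]. We know of no better estimate for these algorithms, even on quadratic functions, and of no example limiting their order there. The added term disturbs the conjugacy of the directions, so the classical termination theorem does not apply. In this paper we find what replaces it.

Given $x_1$ and a symmetric positive definite matrix $H_1$, the revised Broyden algorithms set

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-H_kg_k-\sigma_kR_kg_k,\qquad \sigma_k=\|Q_kH_kg_k\|. \tag{1}$$

Here $g_k=\nabla f(x_k)$, and $Q_k,R_k$ are symmetric positive semidefinite matrices of norm at most $r$. With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, the update is

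$$H_{k+1}=H_k-\frac{H_ky_ky_k^TH_k}{y_k^TH_ky_k}+\frac{s_ks_k^T}{s_k^Ty_k}+\rho_k\frac{\mu_k\mu_k^T}{y_k^TH_ky_k},\qquad \mu_k=H_ky_k-\frac{y_k^TH_ky_k}{s_k^Ty_k}s_k. \tag{2}$$

The parameters $\rho_k\in[0,1]$ are arbitrary. The value $0$ gives the revised DFP algorithm, and $1$ gives the revised BFGS algorithm.

Let $\theta_k=g_{k+1}^Ts_k/g_k^Ts_k$, and fix $\theta_0\in(0,1)$. We consider two line search conditions, and attach integers $N$ and $k_0$ to each.

*Case E (exact line search):* $\theta_k=0$. We put $N=n$ and $k_0=2$.

*Case I (inexact line search):* $|\theta_k|\le\theta_0\min\{1,\|g_k\|\}$. We put $N=n+1$ and $k_0=1$.

The condition for Theorem 5.3 of [12] is printed with $\|g_k\|^{-1}$ in place of $\|g_k\|$. In that form it is a fixed tolerance near the solution, and we make no claim about it.

The R-order of a run is $\liminf_k(-\log\|g_k\|)^{1/k}$. If a run terminates, we take all later gradients to be zero and the order to be infinite. Let $\tau_N>1$ be the positive root of

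$$t^N=t^{N-1}+2. \tag{3}$$

We prove that on a strictly convex quadratic function every run satisfies $\|g_{k+N}\|=O(\|g_k\|^4)$ and has R-order at least $\tau_N$. We then construct open sets of initial data for which $\|g_{k+N}\|$ lies between two constant multiples of $\|g_{k+N-1}\|\,\|g_k\|^2$, so that the order is exactly $\tau_N$. In Case E the construction works for all constant positive definite $Q,R$ such that $R$ is not a multiple of the inverse Hessian. In Case I it works whenever the search uses at least half of its tolerance. Note that the perturbation of a step has relative size $\|g_k\|$, but enters this recurrence squared.

As in [12], we often omit the index $k$, and a star marks a quantity of the next iteration. Norms are Euclidean. We write $X\asymp Y$ when $X/Y$ lies between two positive constants, and $\operatorname{adj}$ denotes the adjugate matrix.

Section 2 describes one iteration. Section 3 proves the upper bound for the errors. Section 4 studies a family of states that the iteration preserves, and Section 5 uses it to show that the bound is attained. Section 6 discusses the results.

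## 2. Some results for quadratic objective functions

In the rest of the paper we assume:

1. $f(x)=\frac12(x-\bar x)^TA(x-\bar x)$, where $A$ is symmetric positive definite and $n\ge2$.
2. The line search is that of Case E or Case I.
3. The eigenvalues of $AH_1$ lie in $[1/M,M]$, where $M\ge1$.

Replace $x$, $H$, $R$ and $Q$ by
$$A^{1/2}(x-\bar x),\quad A^{1/2}HA^{1/2},\quad A^{1/2}RA^{1/2},\quad (A^{-1/2}Q^2A^{-1/2})^{1/2}.$$
This preserves (1), (2) and $\theta_k$, and changes the gradient norms and $r$ by bounded factors. All proofs use these variables, in which $g=x$ and $y=s$. The theorems are stated in the original variables. In Sections 2 and 3, $C\ge1$ denotes constants depending only on $A$, $r$ and $M$.

Put

$$\begin{gathered}\delta=\|g\|,\quad u=d/\|d\|,\quad P=I-uu^T,\quad E=H-I,\\ a=u^TEu,\quad b=PEu,\quad F=PEP,\quad \kappa=\frac{1-\rho}{1+a}.\end{gathered} \tag{4}$$

We call $(g,E,d)$ the *state* of the iteration. In both cases $|\theta|\le\theta_0$ and $|\theta|\le C\delta$. The eigenvalue property in the next lemma goes back to Fletcher [3].

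**Lemma 2.1.** *We have*

$$E_*=F-\kappa bb^T,\qquad g_*=Pg+\theta(u^Tg)u, \tag{5}$$

$$d_*=\beta b+w,\qquad \beta=u^Tg+\kappa b^Tg,\qquad w=\sigma PRg-\theta(u^Tg)u-\sigma_*R_*g_*. \tag{6}$$

*Every interval containing $1$ and the spectrum of $H$ contains the spectrum of $H_*$. The sequence $\delta_k$ is nonincreasing and tends to zero. If $\delta\le1$, then*

$$\|d\|\asymp\delta,\qquad |\beta|\le C\delta,\qquad \|w\|\le C\delta^2. \tag{7}$$

**Proof.** Substituting $y=s$ and $Hu=(1+a)u+b$ in (2) gives $H_*=uu^T+PHP-\kappa bb^T$. This and the definition of $\theta$ give (5). For $x\perp u$,

$$x^THx\ge x^TH_*x\ge x^THx-\frac{(b^Tx)^2}{1+a}=\min_t\,(x+tu)^TH(x+tu)\ge\lambda_{\min}(H)\|x\|^2.$$

Since $H_*u=u$, the assertion about the spectrum follows. In particular $0\le\kappa\le M$.

By (5), $\delta_*^2=\delta^2-(1-\theta^2)(u^Tg)^2\le\delta^2$. Also $d=-(H+\sigma R)g$, and the spectrum of $H+\sigma R$ lies in $[1/M,\,M+r^2M\delta]$. Hence $|u^Tg|/\delta$ is bounded away from zero along the run, and $\delta_k\to0$.

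The equation $Pd=0$ says that $PHPg=-(u^Tg)b-\sigma PRg$. Therefore

$$H_*g_*=\theta(u^Tg)u-\beta b-\sigma PRg, \tag{8}$$

which gives (6). The bounds (7) follow from the spectral bounds and $\sigma,\sigma_*,|\theta|\le C\delta$. □

We call a state *reduced* if some unit vector $v$ satisfies $Ev=0$ and $v^Tg=0$. In Case E, every state with $k\ge2$ is reduced by (5), with $v=u_{k-1}$. For a reduced state let $D$ be the determinant of $E$ on $v^\perp$, so that $\operatorname{adj}E=Dvv^T$.

**Lemma 2.2.** *In Case E, a reduced state with $\delta\le1$ satisfies*

$$|u^Tv|\le C\delta,\qquad D_*=(1-\kappa a)(u^Tv)^2D. \tag{9}$$

**Proof.** The first bound follows from $v^Td=-\sigma v^TRg$. Regard $F$ as a matrix on $u^\perp$. Then
$$\det F=u^T(\operatorname{adj}E)u=D(u^Tv)^2,\qquad 0=\det E=a\det F-b^T(\operatorname{adj}F)b.$$
Thus $D_*=\det F-\kappa b^T(\operatorname{adj}F)b=(1-\kappa a)\det F$. □

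**Theorem 2.1.** *In Case E, if every $R_k$ is a multiple of $A^{-1}$, the algorithm terminates in at most $n$ steps.*

**Proof.** In the new variables $R$ is a multiple of $I$. Let $V=\{v:Ev=0,\ v^Tg=0\}$. If $v\in V$, then $v^Tu=0$ and $b^Tv=u^TEv=0$, so $v\in V_*$ by (5). Also $u\in V_*$ and $u\perp V$. Hence $\dim V$ increases at every step, and $g=0$ when it reaches $n$. □

## 3. An upper bound for the errors

To each state we attach the polynomial

$$\Phi(z)=\Big(\operatorname{adj}(I+zE)\,d,\ \ z\,d^T\operatorname{adj}(I+zE)\,d,\ \ \|d\|^2\det(I+zE)\Big)=\sum_{j=0}^N\Phi^{(j)}z^j. \tag{10}$$

It takes values in $\mathbb C^{n+2}$ and has degree at most $n\le N$. Its constant coefficient controls the error, since $\|\Phi^{(0)}\|\ge\|d\|$. The following lemma is the source of the number $2$ in (3).

**Lemma 3.1.** *If $\delta\le1$ and $\omega\ge1$, then*

$$\|\Phi_*(\mathrm i\omega)\|\le C(\omega^{-1}+\delta^2)\,\|\Phi(\mathrm i\omega)\|. \tag{11}$$

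**Proof.** Let $z=\mathrm i\omega$, and let $W$ be the restriction of $I+zF$ to $u^\perp$. Put
$$\Delta=\det W,\quad h=(\operatorname{adj}W)b,\quad T=b^Th,\quad \chi=\det(I+zE),\quad K=(I+zE_*)^{-1}.$$
The matrix $K$ exists and $\|K\|\le1$, because $E_*$ is real and symmetric. With respect to $u$ and $u^\perp$,

$$I+zE=\begin{pmatrix}1+za&zb^T\\ zb&W\end{pmatrix},\qquad I+zE_*=\begin{pmatrix}1&0\\0&W-z\kappa bb^T\end{pmatrix}.$$

Consequently

$$\begin{gathered}\operatorname{adj}(I+zE)u=\Delta u-zh,\qquad \chi=(1+za)\Delta-z^2T,\\ \chi_*=\Delta-z\kappa T,\qquad \chi_*Kb=h.\end{gathered} \tag{12}$$

The last identity holds because $(W-z\kappa bb^T)h=\chi_*b$.

Let $S=\|\Phi(z)\|$. The three components of (10) give
$$\delta\omega\|h\|\le CS,\qquad \delta^2\omega|\Delta|\le CS,\qquad \delta^2|\chi|\le CS.$$
The second and third identities in (12) then give, in turn,

$$\delta^2\omega^2|T|\le CS,\qquad \delta^2\omega|\chi_*|\le CS. \tag{13}$$

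By (6) and (12), the first component of $\Phi_*(z)$ is $\beta h+\chi_*Kw$. The third is $\|d_*\|^2\chi_*$. By (7) and the bounds just obtained, both have norm at most $CS/\omega$.

For a real vector $x$ we have
$$\|Kx\|^2=x^T(I+\omega^2E_*^2)^{-1}x=\operatorname{Re}\,x^TKx\le|x^TKx|.$$
Since $K^T=K$, it follows that
$$|(x+w)^TK(x+w)|\le|x^TKx|+2\|Kx\|\|w\|+\|w\|^2\le2|x^TKx|+2\|w\|^2.$$
Taking $x=\beta b$, we bound the second component of $\Phi_*(z)$ by
$$\omega|\chi_*|\,|d_*^TKd_*|\le2\omega\beta^2|T|+2\omega\|w\|^2|\chi_*|\le C(\omega^{-1}+\delta^2)S.\qquad\square$$

**Lemma 3.2.** *Let $k\ge k_0$ and $0<\delta_k\le1$. Define*

$$\epsilon_0=\dots=\epsilon_{N-2}=\delta_k,\qquad \epsilon_{N-1}=\delta_k^2,\qquad \epsilon_{l+N}=\epsilon_{l+N-1}\,\delta_{k+l}^2\quad(l\ge0). \tag{14}$$

*Then $\delta_{k+l}\le C^{l+1}\epsilon_l$ for all $l\ge0$.*

**Proof.** Renumber the iterations so that $k=0$. It suffices to find a constant $C_1$ such that, whenever $\delta_l>0$,

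$$\|\Phi_l^{(j)}\|\le C_1^{\,l+1}\epsilon_{l+j},\qquad 0\le j\le N. \tag{15}$$

First let $j=N$. In Case I this coefficient is zero. In Case E the states are reduced, so $\det E_l=0$ and Lemma 2.2 gives
$$\|\Phi_l^{(n)}\|=|d_l^T(\operatorname{adj}E_l)d_l|\le C|D_l|\delta_l^4\le C^{l+2}\delta_l^4\prod_{i=0}^{l-1}\delta_i^2\le C^{l+2}\epsilon_{l+n}.$$
So (15) holds for $j=N$ and all $l$, if $C_1$ is large.

Next let $l=0$. All coefficients of $\Phi_0$ are $O(\delta_0)$, and their last two components are $O(\delta_0^2)$. The first component of $\Phi_0^{(N-1)}$ is zero in Case I. In Case E it equals $D_0(v^Td_0)v=O(\delta_0^2)$. This proves (15) for $l=0$.

Suppose (15) holds for $l$, and fix $j\le N-1$. The ratios $\epsilon_{i+1}/\epsilon_i$ are $1,\dots,1,\delta_0,\delta_0^2,\delta_1^2,\dots$, a nonincreasing sequence. Thus $\omega=\epsilon_{l+j}/\epsilon_{l+j+1}$ satisfies
$$1\le\omega\le\delta_l^{-2},\qquad \epsilon_{l+i}\,\omega^i\le\epsilon_{l+j}\,\omega^j\quad(0\le i\le N).$$
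For $1\le t\le2$, Lemma 3.1 now gives
$$\|\Phi_{l+1}(\mathrm it\omega)\|\le C\omega^{-1}C_1^{\,l+1}\epsilon_{l+j}\,\omega^j=CC_1^{\,l+1}\epsilon_{l+j+1}\,\omega^j.$$
The coefficients of a polynomial in $t$ of degree at most $N$ are bounded by a constant times its maximum norm on $[1,2]$. Applied to the coefficient of $t^j$, this gives $\|\Phi_{l+1}^{(j)}\|\le CC_1^{\,l+1}\epsilon_{l+1+j}$. Here $C$ does not depend on $C_1$, so the induction closes when $C_1\ge C$. □

Define integers $p_j$ by

$$p_0=\dots=p_{N-2}=1,\qquad p_{N-1}=2,\qquad p_{j+N}=p_{j+N-1}+2p_j\quad(j\ge0). \tag{16}$$

In particular $p_N=4$.

**Theorem 3.1.** *Under assumptions 1–3, every run has the following properties.*

(a) *For each $j\ge0$ there is a constant $C_j$, depending only on $j,A,r,M$, such that*

$$\|g_{k+j}\|\le C_j\|g_k\|^{p_j}\qquad\text{for all }k\ge k_0. \tag{17}$$

(b) *There is $\nu>0$, depending on the run, such that $\|g_k\|\le\exp(-\nu\tau_N^k)$ for all large $k$. Thus the R-order is at least $\tau_N$.*

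**Proof.** If $\delta_k>1$ or $\delta_k=0$, then (a) follows from $\delta_{k+j}\le\delta_k$. Otherwise Lemma 3.2 gives $\epsilon_{j+N}\le C^{2j+2}\epsilon_{j+N-1}\epsilon_j^2$. By induction on $j$, $\epsilon_j$ is at most a constant times $\delta_k^{p_j}$, and (a) follows.

For (b), assume that the run does not terminate, and fix $k\ge k_0$ with $\delta_k\le1$. Let $L_j=-\log\delta_{k+j}$. Lemma 3.2 gives
$$L_{j+N}\ge2(L_0+\dots+L_j)-(j+N+1)\log C.$$
Put $U_j=L_0+\dots+L_j-(j+N+2)\log C$. Then
$$U_{j+N}-U_{j+N-1}=L_{j+N}-\log C\ge2U_j.$$
Since $L_j\to\infty$, we have $U_j>0$ for all large $j$. Choose $\nu'>0$ with $U_j\ge\nu'\tau_N^j$ for $N$ consecutive such indices. By (3), this inequality holds for all later indices. Finally $L_{j+N}\ge2U_j$, which proves (b). □

## 4. A family of states preserved by the algorithms

In this section and the next we also assume one of the following.

*Case E′:* The line search is exact, $Q_k=Q$ and $R_k=R$ are constant and positive definite, and $R$ is not a multiple of $A^{-1}$.

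*Case I′:* The line search is that of Case I, and $|\theta_k|\ge\frac12\theta_0\min\{1,\|g_k\|\}$ for all $k$. There is no further restriction on $Q_k,R_k$.

In Case E′ the transformed matrix $R$ is not a multiple of $I$. We fix an orthonormal basis $e_1,\dots,e_n$ and $\gamma>0$ such that

$$|e_i^TRe_j|\ge3\gamma\qquad(i\ne j). \tag{18}$$

To see that this is possible, note that $e_i^TRe_j$ is a real analytic function of the basis on the connected manifold $SO(n)$. It is nonzero when $e_i,e_j$ are the normalized sum and difference of unit eigenvectors of $R$ with different eigenvalues. Hence each of these finitely many functions has a nowhere dense zero set.

In Case I′ we fix any orthonormal basis, and all conditions below involving $\gamma$ or $\Gamma$ are omitted. Constants may now also depend on $\theta_0$ and, in Case E′, on $Q,R,\gamma$. For $\delta\le1$ we have $\sigma\asymp\delta$ in Case E′ and $|\theta|\asymp\delta$ in Case I′.

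In the rest of this section $N\ge3$ and $m=N-2$. For a positive vector $\xi\in\mathbb R^m$ put

$$\Xi_j=\xi_1+\dots+\xi_j,\qquad J(\xi)=\frac{\Xi_m\prod_{j=1}^{m-1}(\xi_j+\xi_{j+1})}{\xi_1\cdots\xi_m},\qquad J_0=J(1,\dots,1). \tag{19}$$

The function $J$ is homogeneous of degree zero. It will be almost conserved by the iteration.

**Lemma 4.1.** *We have $\max_j\xi_j/\min_j\xi_j\le J(\xi)$. Moreover $J(\hat\xi)=J(\xi)$, where*

$$\hat\xi_j=\frac1{\Xi_j}-\frac1{\Xi_{j+1}}\quad(j<m),\qquad \hat\xi_m=\frac1{\Xi_m}. \tag{20}$$

**Proof.** Let $\xi_i$ be the least component. Use $\xi_j+\xi_{j+1}\ge\xi_j$ for $j<i$, and $\xi_j+\xi_{j+1}\ge\xi_{j+1}$ for $j\ge i$. This gives $J\ge\Xi_m/\xi_i$, and the first assertion follows.

For $m=1$ we have $J\equiv1$. For $m\ge2$,
$$\hat\xi_j+\hat\xi_{j+1}=\frac{\xi_{j+1}+\xi_{j+2}}{\Xi_j\Xi_{j+2}}\quad(j\le m-2),\qquad \hat\xi_{m-1}+\hat\xi_m=\frac1{\Xi_{m-1}}.$$
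With $\Pi=\Xi_1\cdots\Xi_m$ we obtain
$$\sum_j\hat\xi_j=\frac1{\xi_1},\qquad \prod_j\hat\xi_j=\frac{\xi_1\cdots\xi_m}{\Pi^2},\qquad \prod_{j<m}(\hat\xi_j+\hat\xi_{j+1})=\frac{\xi_1\Xi_m}{\Pi^2}\prod_{j<m}(\xi_j+\xi_{j+1}).$$
Substitution in (19) completes the proof. □

Consider a state with $g\ne0$, together with an orthonormal eigenbasis $v_1,\dots,v_n$ of $E$ and the corresponding eigenvalues $\lambda_j$. Put $c_j=u^Tv_j$. We call the state *graded* if

- $1\ge\lambda_1\ge\dots\ge\lambda_n\ge0$ and $\lambda_m>0$;
- $c_1,\dots,c_{N-1}$ are nonzero;
- in Case E′, also $\lambda_n=0$ and $v_n^Tg=0$.

For a graded state we define

$$\begin{gathered}\ell_0=1,\qquad \ell_j=\lambda_1c_j^2\quad(1\le j\le N-1),\qquad \ell_N=\delta^2/\lambda_1,\qquad \ell_{N+1}=\lambda_{N-1},\\ \eta_j=\ell_j/\ell_{j-1}\quad(1\le j\le N+1),\qquad \eta=\max_j\eta_j,\\ \xi_j=\ell_j/\lambda_j\quad(1\le j\le m),\qquad J=J(\xi),\qquad \Gamma=\min_{i\ne j}|v_i^TRv_j|.\end{gathered} \tag{21}$$

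When $\eta$ is small, the numbers $\ell_j$ are widely separated. The next lemma shows that an iteration shifts them by one place.

**Lemma 4.2.** *There is $\bar\eta>0$ with the following property. If a graded state has $\eta\le\bar\eta$, $J\le4J_0$ and $\Gamma\ge\gamma$, then the next state is graded, and*

$$\ell_j^*\asymp\ell_{j+1}\quad(1\le j\le N-1),\qquad \ell_N^*\asymp\ell_1^2\ell_N,\qquad \eta_{N+1}^*\le C\eta^2, \tag{22}$$

$$\delta_*^2\asymp\ell_1\ell_2\,\delta^2,\qquad J_*=J\,(1+O(\sqrt\eta)),\qquad \Gamma_*=\Gamma+O(\sqrt\eta). \tag{23}$$

*The eigenvalues of $E_*$ on $u^\perp$ are simple.*

**Proof.** We have $\delta^2=\lambda_1\ell_N\le\eta$, and $c_j^2\le\eta$ for $2\le j\le N-1$. In Case E′, $c_n^2\le C\delta^2$ by (9). Hence $\xi_1=c_1^2=1-O(\eta)$, and Lemma 4.1 gives $\xi_j\asymp1$ for all $j\le m$. Therefore

$$\lambda_j\asymp\ell_j\quad(j\le m),\qquad \delta^2\asymp\ell_1\ell_N,\qquad \|E\|=O(\eta),\qquad 0\le a\le\lambda_1,\qquad 0\le\kappa\le1. \tag{24}$$

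*Step 1: the $m$ largest eigenvalues of $E_*$.* We use a secular equation, as in Golub [5]. For real $z$ outside the spectrum of $E$, let
$$Y=(E-zI)^{-1}u,\qquad \varphi=u^TY,\qquad X=Y-\varphi u.$$
Then $X\perp u$ and $(E-zI)X=(1-(a-z)\varphi)u-\varphi b$. Taking components along $u$ and $u^\perp$, and using (5), we get

$$b^TX=1-(a-z)\varphi,\qquad (E_*-zI)X=-(\varphi+\kappa b^TX)\,b. \tag{25}$$

Thus $E_*X=zX$ if $\varphi=-\kappa/(1-\kappa(a-z))$, that is, if

$$\sum_{i=1}^n\frac{\lambda_1c_i^2}{\lambda_i-z}+\frac{\kappa\lambda_1}{1-\kappa(a-z)}=0. \tag{26}$$

Fix $j\le m$, and let $z=\lambda_{j+1}+t\ell_{j+1}$ with $1/(2\Xi_j)\le t\le2/\Xi_j$. Then $z\asymp\ell_{j+1}$. The terms of the sum are as follows.

- For $i\le j$ we have $z=O(\eta\lambda_i)$, so the term is $\xi_i+O(\eta)$.
- For $i=j+1$ the term is $-1/t$.
- For $i>j+1$, both $\lambda_i$ and $\lambda_1c_i^2$ are $O(\eta\ell_{j+1})$, so the term is $O(\eta)$.

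The left side of (26) is therefore continuous in $t$ and equals $\Xi_j-1/t+O(\eta)$. It changes sign, and so has a zero $t=(1+O(\eta))/\Xi_j$. The corresponding value of $z$ is

$$\lambda_j^*=\ell_{j+1}\Big(\frac1{\xi_{j+1}}+\frac1{\Xi_j}\Big)(1+O(\eta))\asymp\ell_{j+1}. \tag{27}$$

Here $1/\xi_{m+1}$ is read as zero, since $\lambda_{m+1}\le\eta^2\ell_{m+1}$.

At this zero, $\varphi=O(1)$, and so $b^TX=1+O(\eta)$. The same three estimates give
$$\lambda_1(v_{j+1}^TY)^2=\frac1{t^2\ell_{j+1}},\qquad \lambda_1(v_i^TY)^2=O\Big(\frac{\eta}{\ell_{j+1}}\Big)\quad(i\ne j+1).$$
Hence $X\ne0$, and the unit eigenvector $v_j^*=X/\|X\|$ satisfies

$$v_j^*=\pm v_{j+1}+O(\sqrt\eta),\qquad (b^Tv_j^*)^2=\frac{\lambda_1\ell_{j+1}}{\Xi_j^2}(1+O(\eta)). \tag{28}$$

For small $\eta$, (27) gives $\lambda_1^*>\dots>\lambda_m^*>0$. So these $m$ vectors are orthonormal.

*Step 2: the remaining eigenvalues.* By Lemma 2.1 the spectrum of $E_*$ lies in $[0,1]$. Put $v_n^*=u=\pm v_1+O(\sqrt\eta)$ and $\lambda_n^*=0$. In Case I′ we have $m=n-1$, so the basis is complete and $\lambda_{N-1}^*=0$.

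In Case E′ we have $u^Tg_*=0$, and there is one more unit eigenvector $v_{n-1}^*$. By orthogonality it equals $\pm v_n+O(\sqrt\eta)$. Thus the new basis is within $O(\sqrt\eta)$ of a signed permutation of the old one, which proves the estimate for $\Gamma_*$. By (9), (24) and (27),

$$\lambda_{n-1}^*\le c_n^2\lambda_{n-1}\frac{\lambda_1\cdots\lambda_m}{\lambda_1^*\cdots\lambda_m^*}\le C\ell_1\ell_N\cdot\ell_{N+1}\cdot\frac{\ell_1}{\ell_{N-1}}\le C\eta^2\ell_1^2\ell_N. \tag{29}$$

In particular $\lambda_{n-1}^*<\lambda_m^*$. For $v=v_{n-1}^*$, the Cauchy–Schwarz inequality for the semidefinite matrix $E$ gives
$$(b^Tv)^2=(u^TEv)^2\le a\,v^TFv=a\big(\lambda_{n-1}^*+\kappa(b^Tv)^2\big).$$
With (24) and (29), this yields

$$(b^Tv_{n-1}^*)^2\le2a\lambda_{n-1}^*=O(\eta\delta^2). \tag{30}$$

*Step 3: the new direction.* By (1) and (24), $g=-\delta u+O(\sqrt\eta\,\delta)$, and so $|\beta|\asymp\delta$. By (8), $\delta_*=O(\sqrt\eta\,\delta)$, and so $\sigma_*R_*g_*=O(\eta\delta^2)$.

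For $j\le m$ we have $\delta^2=\lambda_1\ell_N\le\eta\lambda_1\ell_{j+1}$. Thus (6), (7) and (28) give

$$(d_*^Tv_j^*)^2=\beta^2\,\frac{\lambda_1\ell_{j+1}}{\Xi_j^2}\,(1+O(\sqrt\eta)). \tag{31}$$

The component with index $N-1$ comes from $w$. In Case E′, (6) and (30) give
$$d_*^Tv_{N-1}^*=\pm\sigma\delta\,v_n^TRv_1+O(\sqrt\eta\,\delta^2).$$
In Case I′,
$$d_*^Tv_{N-1}^*=d_*^Tu=-\theta\,u^Tg+O(\eta\delta^2).$$
In both cases the modulus is $\asymp\delta^2$. Together with (24) and (31), this shows that
$$(d_*^Tv_j^*)^2\asymp\delta^2\ell_1\ell_{j+1}\qquad(1\le j\le N-1).$$
In Case E′ the last component is $d_*^Tu=O(\eta\delta^2)$.

It follows that $\delta_*^2\asymp\|d_*\|^2\asymp\delta^2\ell_1\ell_2>0$, and that $(c_j^*)^2\asymp\ell_{j+1}/\ell_2$ for $j\le N-1$. So the new state is graded. Since $\lambda_1^*\asymp\ell_2$, the first two relations in (22) hold, and the third follows from Step 2.

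Finally, by (27) and (31), the numbers $\xi_j^*$ equal a common positive factor times
$$\Xi_j^{-2}\Big(\frac1{\xi_{j+1}}+\frac1{\Xi_j}\Big)^{-1}(1+O(\sqrt\eta))=\hat\xi_j\,(1+O(\sqrt\eta)).$$
All terms in (19) are positive, so Lemma 4.1 gives the estimate for $J_*$. □

**Lemma 4.3.** *There is $\eta^\circ>0$ with the following property. Suppose that the state at iteration $k_1$ is graded and satisfies*

$$\eta<\eta^\circ,\qquad J<2J_0,\qquad \Gamma>2\gamma. \tag{32}$$

*Then Lemma 4.2 applies at every iteration $k\ge k_1$, the run does not terminate, and*

$$\delta_{k+N}\asymp\delta_{k+N-1}\,\delta_k^2\qquad(k\ge k_1). \tag{33}$$

**Proof.** By (22), there is $C\ge1$ such that
$$\eta_j^*\le C\eta_{j+1}\quad(1\le j\le N-1),\qquad \eta_N^*\le C\eta^2,\qquad \eta_{N+1}^*\le C\eta^2.$$
Let $\zeta=\max_j(2C)^j\eta_j\ge\eta$. Then $\zeta_*\le\max\{\zeta/2,\ (2C)^{N+2}\zeta^2\}$, which equals $\zeta/2$ for small $\zeta$.

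So, as long as Lemma 4.2 applies, $\zeta$ is at least halved at each iteration, and the sum of the values of $\sqrt\eta$ is $O(\sqrt{\eta^\circ})$. By (23), the total changes in $\log J$ and $\Gamma$ are $O(\sqrt{\eta^\circ})$. For small $\eta^\circ$, induction shows that $\eta\le\bar\eta$, $J\le4J_0$ and $\Gamma\ge\gamma$ at every iteration $k\ge k_1$.

Let the $\ell_j$ belong to iteration $k$. By (22), the first two of the corresponding numbers at iteration $k+N-1$ are $\asymp\ell_N$ and $\asymp\ell_1^2\ell_N$. Hence (23) and (24) give
$$\delta_{k+N}^2/\delta_{k+N-1}^2\asymp(\ell_1\ell_N)^2\asymp\delta_k^4.\qquad\square$$

## 5. The exact order of convergence of the algorithms

**Theorem 5.1.** *Let $f$ be any strictly convex quadratic function of $n\ge2$ variables, and assume Case E′ or Case I′. There is a nonempty open set of pairs $(x_1,H_1)$ from which, for every choice of the $\rho_k\in[0,1]$, the algorithm does not terminate and*

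$$\|g_{k+N}\|\asymp\|g_{k+N-1}\|\,\|g_k\|^2\qquad(k\ge2). \tag{34}$$

*For each such run, $-\tau_N^{-k}\log\|g_k\|$ has a finite positive limit. In particular the R-order is exactly $\tau_N$, and $\log\|g_{k+1}\|/\log\|g_k\|\to\tau_N$.*

**Proof.** For small $t>0$ and $0<\varepsilon\le t^{N+1}$, start from

$$E=\sum_{j=1}^{N-2}t^{2j}e_je_j^T,\qquad g=\varepsilon\sum_{j=1}^{N-1}t^{j-1}e_j. \tag{35}$$

First let $N\ge3$, and take $v_j=e_j$. Since $\sigma Rg=O(\varepsilon^2)$, we have $c_j=-t^{j-1}(1+O(t^2))$ for $j\le N-1$. So the state is graded, with

$$\ell_j=t^{2j}(1+O(t^2))\quad(j\le N-1),\qquad \ell_N=\varepsilon^2t^{-2}(1+O(t^2)),\qquad \ell_{N+1}=0. \tag{36}$$

Thus $\eta=O(t^2)$, $J=J_0+O(t^2)$ and $\Gamma\ge3\gamma$. By Lemma 4.2, the second state has $\eta=O(t^2)$, $J=J_0+O(t)$ and $\Gamma\ge3\gamma-O(t)$. Fix $t$ so small that both states satisfy (32) for all $\varepsilon\le t^{N+1}$.

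Now fix $\varepsilon$. Consider the pairs $(x_1,H_1)$ in a small open neighbourhood of (35) for which the spectrum of $H_1$ lies in $(1,2)$. They form a nonempty open set. For each of them the spectrum of $E_2$ lies in $[0,1]$ and $E_2u_1=0$. In Case E′ also $u_1^Tg_2=0$.

The second state and $u_1$ are jointly continuous in $(x_1,H_1)$ and the parameters of the step. These parameters are $\rho_1,Q_1,R_1,Q_2,R_2$ and the ratio of $\theta_1$ to its tolerance, and their permitted values form a compact set. At (35) the eigenvalues of $E_2$ on $u_1^\perp$ are simple, so they and their eigenvectors, up to sign, vary continuously. The remaining conditions for a graded state, and (32), are strict inequalities. Hence they hold at iteration $2$ if the neighbourhood is small enough, and Lemma 4.3 gives (34).

Next let $N=2$, which means Case E′ with $n=2$. For a reduced state put $v_1=g/\delta$ and $v_2=v$. Then
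$$\delta_*=\delta\,|u^Tv_2|,\qquad |u^Tv_2|=\frac{\sigma\delta\,|v_2^TRv_1|}{\|d\|}.$$
So $\delta_*\asymp\delta^2$ as long as $\delta\le1$ and $|v_2^TRv_1|\ge\gamma$. The new basis is $v_2^*=u=\pm v_1+O(\delta)$, $v_1^*=\pm v_2+O(\delta)$, so $|v_2^TRv_1|$ changes by $O(\delta)$. If initially $|v_2^TRv_1|>2\gamma$ and $\delta$ is small, induction gives $\delta_*\asymp\delta^2$ at all later iterations. For small $\varepsilon$ these initial conditions hold at (35). By continuity they hold at the second state of every run starting near (35). This gives (34) for $N=2$.

It remains to deduce the limit. By (34), $L_k=-\log\|g_k\|$ satisfies
$$L_{k+N}=L_{k+N-1}+2L_k+O(1).$$
The root $\tau_N$ of (3) is simple. Every other root has smaller modulus, since $|z|\ge\tau_N$ and $z\ne\tau_N$ imply $|z|^{N-1}|z-1|>2$. Hence every solution of the homogeneous recurrence, divided by $\tau_N^k$, converges. Since $\sum_k\tau_N^{-k}<\infty$, variation of constants and dominated convergence show that $L_k/\tau_N^k$ converges too. The limit is positive by Theorem 3.1(b). □

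**Theorem 5.2.** *Under the hypotheses of Theorem 5.1, for every choice of the $\rho_k$ there is a family of runs, with the eigenvalues of $AH_1$ in $[1/3,3]$, along which $\|g_{k_0}\|\to0$ and*
$$\|g_{k_0+j}\|\asymp\|g_{k_0}\|^{p_j}\qquad\text{for each fixed }j\ge0.$$
*So no exponent in (17) can be increased while the constant depends only on $j,A,r,M$.*

**Proof.** Keep $t$ fixed in (35) and let $\varepsilon\to0$. Constants may now depend on $t$ and $j$. Let $N\ge3$. By (36), $\ell_1,\dots,\ell_{N-1}\asymp1$ and $\ell_N\asymp\varepsilon^2$. By (22) and (23), the $j$th step multiplies $\delta$ by a factor $\asymp(\ell_j\ell_{j+1})^{1/2}$, for $1\le j\le N-1$. This factor is $\asymp1$ for $j\le N-2$ and $\asymp\varepsilon$ for $j=N-1$. By (33) and (16), the gradient norm $j$ steps after (35) is $\asymp\varepsilon^{p_j}$ for every $j$. For $N=2$ the same follows from $\delta_*\asymp\delta^2$ and $p_j=2^j$. This settles Case I′, where $k_0=1$.

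In Case E′ we must obtain (35) as the second state of a run. Let $H=I+E$ and $g$ be given by (35), and let $P=I-e_ne_n^T$. For $b\perp e_n$ with $\|b\|\le\frac14$, put
$$g_1=g+\sqrt\varepsilon\,e_n,\qquad H_1=H+e_nb^T+be_n^T+(1-\rho_1)bb^T.$$
The spectrum of $H_1$ lies in $[1/3,3]$. The direction $d_1$ is parallel to $e_n$ if
$$b=-\varepsilon^{-1/2}\big(Hg+(1-\rho_1)(b^Tg)b+\|QH_1g_1\|\,PRg_1\big).$$
The right side is continuous in $b$, orthogonal to $e_n$, and of norm $O(\sqrt\varepsilon)$. For small $\varepsilon$, Brouwer's fixed point theorem gives a solution. Then $a_1=0$, and (5) gives $g_2=g$ and $E_2=E$. □

## 6. Discussion

For constant positive definite $Q,R$ and exact line search, Theorems 2.1, 3.1 and 5.1 give a complete alternative on strictly convex quadratic functions. If $R$ is a multiple of $A^{-1}$, every run terminates in at most $n$ steps. Otherwise the least R-order over all starting data is $\tau_n$, for every choice of the Broyden parameters in $[0,1]$. With $Q=R=I$, quadratic termination is therefore lost whenever the Hessian is not a multiple of the identity.

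Allowing a relative line search error $O(\|g_k\|)$ has the same effect on the worst-case order as adding one variable. The results for this case include $R_k=0$, so they also hold for the unrevised Broyden algorithms. Table 1 compares the orders with the one implied by $n$-step second-order convergence.

Table 1. R-orders on strictly convex quadratic functions

| $n$ | $2^{1/n}$ | Case E: $\tau_n$ | Case I: $\tau_{n+1}$ |
|---|---|---|---|
| 2 | 1.414 | 2 | 1.696 |
| 3 | 1.260 | 1.696 | 1.544 |
| 4 | 1.189 | 1.544 | 1.451 |

For large $n$, (3) gives $\tau_n-1\sim(\log n)/n$, whereas $2^{1/n}-1\sim(\log2)/n$.

Strictly convex quadratic functions satisfy all the convexity and smoothness assumptions of [12]. Thus no additional smoothness can raise the guaranteed R-order of the revised algorithms above $\tau_n$ in Case E, or above $\tau_{n+1}$ in Case I.

Theorem 3.1 is proved for quadratic functions only. Theorem 5.2 concerns estimates whose constants are uniform over the starting data. The open sets of Theorem 5.1 lie near $(\bar x,A^{-1})$, and we do not know whether the order is $\tau_N$ for almost every start.
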